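\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Tight Set-Packing Inequalities and a Short Proof of the Convex-Hull Theorem for Depth-One Classification Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programming models of optimal classification trees usually have linear relaxations with fractional extreme points. Hu, Chen, and Allen recently introduced a mixed set-packing and set-partitioning formulation (MSSF) and proved that, for depth one and a single feature, its relaxation is the convex hull of its integer points. Their proof determines the structure of every fractional point and then decomposes that point into trees. We give a shorter proof that needs neither step. Given a feasible point, we mark one split variable and at most one class at each leaf so that every tight set-packing inequality contains exactly one marked variable. An extreme point must equal the resulting zero--one vector. The argument is self-contained and covers any number of classes. It also shows that the relaxation remains integral when the assignment equations are removed.
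\end{abstract}

\section{Introduction}
\label{sec:intro}

A classification tree makes a prediction through a short sequence of threshold tests, which a user can read and check. Each branch node sends an observation to the left or to the right, and each leaf gives one class to all observations that arrive there. The optimal classification tree (OCT) problem asks for the tests and leaf classes that best fit a training set. When this problem is written as an integer program, the strength of the model depends on how closely its linear programming (LP) relaxation fits the convex hull of the feasible trees.

\citet{hu2026} model the OCT problem by a mixed set-packing and set-partitioning formulation (MSSF). The one theorem of their paper (Theorem~1, Appendix~A.3) states that the fit is exact for a tree of depth one with a single feature. Their proof first computes the mass that a fractional point routes to each leaf. Two further lemmas, one for each leaf, show that the assignment variables agree on tied observations, vary monotonically along the feature, and telescope into nonnegative increments. The increments of the two leaves are then multiplied to give weights on trees. Finally, these trees are checked to be feasible, and their weighted average is checked to be the original point.

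In this paper, we prove the same theorem from one short lemma. An extreme point is determined by the constraints that it satisfies with equality, so it suffices to find a zero--one vector that satisfies those constraints with equality too. We choose any split whose variable is positive. At each leaf, we compare one tight inequality with the largest assignment values among the observations that this split excludes from the leaf. The comparison identifies a class, and rounding the variables of that class gives the required vector.

This approach uses no constancy on ties, monotonicity, telescoping, or weights. The rounded vector does not have to be checked for feasibility, and the two leaves are handled by the same argument. The only outside fact we use is that a bounded polyhedron is the convex hull of its extreme points \citep[Chapter~8]{schrijver1986book}.

\subsection{Literature Review}

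Finding optimal decision trees is NP-hard \citep{hyafil1976}, and classical methods build them greedily \citep{breiman1984}. \citet{bertsimas2017} and \citet{verwer2019} give mixed-integer formulations. \citet{aghaei2025} develop a flow formulation with a stronger relaxation.

Several studies obtain integral relaxations for tree models. \citet{organ2023} give one for trees of depth two, and \citet{tu2026} give one for any prescribed depth with binary features. Their variables select local tree configurations, whereas MSSF has assignment variables for each observation. \citet{biggs2023} study optimization over trees that have already been trained, and they obtain an ideal formulation for ensembles with a single feature. These results concern other polytopes.

The closest work is that of \citet{hu2026}, to whom the formulation and the theorem are due. We know of no other earlier proof. Two elementary observations below also occur in their argument: the repeated-observation inequalities are tight (their Lemma~3), and inequalities can be compared by changing one observation in a tuple (their Lemmas~4 and~5). We derive both where they are needed.

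Proving integrality by examining the tight constraints at an extreme point is a standard method; see \citet{schrijver1986survey} for a survey of polyhedral proof techniques. The search for a set that meets each of a family of cliques exactly once is familiar from the theory of perfect and strongly perfect graphs \citep{chvatal1975,berge1984}. We borrow this viewpoint but use no theorem about graphs. Our contribution is the direct construction of such a set for MSSF.

\subsection{Paper Organization}

Section~\ref{sec:mssf} recalls the depth-one formulation. Section~\ref{sec:hull} states the lemma, the theorem, and a corollary, and works through an example. Section~\ref{sec:conclusions} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Mixed Set-Packing and Set-Partitioning Formulation}
\label{sec:mssf}

This section presents the extended depth-one, single-feature MSSF of \citet[Appendix~A.3]{hu2026}, with the same variables and constraints.

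\subsection{Notation}

Let $I$ and $K$ be finite nonempty sets of observations and classes. Observation $i$ has feature value $x_i$, and ties are allowed. Let $r_1<\cdots<r_R$ be the distinct feature values, and define the rank $\rho_i$ of observation $i$ by $x_i=r_{\rho_i}$. For $h=1,\ldots,R$, let
\[
S_h^L=\{i\in I:\rho_i\ge h\},\qquad S_h^R=\{i\in I:\rho_i\le h\}.
\]

The tree has a root, a left leaf $2$, and a right leaf $3$. Branching alternative $p\in\{0,\ldots,R\}$ sends observation $i$ to the left exactly when $\rho_i\le p$. Thus $p=0$ deactivates the root, and $p\ge1$ splits at $r_p$. The variable $b_p$ selects alternative $p$. The variable $z_{ikt}$ assigns observation $i$ to leaf $t\in\{2,3\}$ with class $k$.

\subsection{Depth-One Formulation}

The LP relaxation $P$ is the set of points $(b,z)$ satisfying
\begin{align}
&\sum_{p=0}^R b_p=1, \label{eq:branch}\\
&\sum_{k\in K}(z_{ik2}+z_{ik3})=1,
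&&\forall i\in I, \label{eq:assign}\\
&\sum_{p<h}b_p+\sum_{k\in K}z_{i_kk2}\le1,
&&\forall h=1,\ldots,R,\ \forall (i_k)_{k\in K}\in(S_h^L)^{|K|}, \label{eq:left}\\
&\sum_{p\ge h}b_p+\sum_{k\in K}z_{i_kk3}\le1,
&&\forall h=1,\ldots,R,\ \forall (i_k)_{k\in K}\in(S_h^R)^{|K|}, \label{eq:right}\\
&\sum_{k\in K}z_{i_kk3}\le1,
&&\forall (i_k)_{k\in K}\in I^{|K|}, \label{eq:rightmost}\\
&b\ge0,\quad z\ge0. \label{eq:nonneg}
\end{align}
Let $\mathcal F$ be the set of integer points of $P$. These points encode the depth-one trees.

Constraints~\eqref{eq:left} and~\eqref{eq:right} are the complete $C_p$ set-packing inequalities of \citet{hu2026}. We call them the \emph{rows} of leaf $2$ and of leaf $3$, respectively, and we call $h$ the \emph{level} of a row. A row \emph{contains} the variables on its left-hand side, and it is \emph{tight} at a point where it holds with equality. The rightmost-leaf inequalities~\eqref{eq:rightmost} follow from~\eqref{eq:right} with $h=R$ and from $b_R\ge0$, so we omit them from now on.

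A tuple may repeat an observation. In particular, each $i\in I$ has two \emph{diagonal rows}, one at each leaf, with level $\rho_i$ and tuple $(i,\ldots,i)$. Their left-hand sides add up to
\begin{equation}
\sum_{p=0}^R b_p+\sum_{k\in K}(z_{ik2}+z_{ik3}).
\label{eq:diagonal}
\end{equation}

\section{Convex Hull of the Depth-One MSSF Relaxation}
\label{sec:hull}

This section states the results. The lemma concerns one leaf at a time, and the theorem follows by applying it to both leaves with the same split.

\subsection{Tight Rows and Extreme Points}

\begin{lemma}[Marking the Tight Rows of a Leaf]
\label{lem:mark}
Let $(b,z)$ satisfy \eqref{eq:branch}, \eqref{eq:left}, \eqref{eq:right}, and \eqref{eq:nonneg}, and let $b_q>0$. For each leaf $t\in\{2,3\}$, there is a set $Z_t$ of assignment variables of leaf $t$, all positive at $(b,z)$, such that every tight row of leaf $t$ contains exactly one variable of $\{b_q\}\cup Z_t$.
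\end{lemma}

Setting the marked variables to one and all others to zero therefore keeps every tight row tight. This yields Theorem~1 of \citet{hu2026}.

\begin{theorem}[Convex Hull of the Depth-One Relaxation]
\label{thm:hull}
Every extreme point of $P$ is integral, and $P=\operatorname{conv}(\mathcal F)$.
\end{theorem}

The earlier proof relies on the assignment equations from its first step. Lemma~\ref{lem:mark} does not use them, so the result extends to models in which observations may be left unassigned.

\begin{corollary}[Partial Assignments]
\label{cor:partial}
If any subset of the equations~\eqref{eq:assign} is deleted, the remaining system defines a polytope with integral extreme points.
\end{corollary}

\subsection{Illustrative Example}

Let $I=\{1,2,3\}$, $\rho_i=i$, and $K=\{A,B\}$. Consider the point of $P$ with
\[
b_1=b_2=z_{1A2}=z_{2A2}=z_{1B2}=z_{2A3}=z_{3A3}=z_{3B3}=\tfrac12
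\]
and all other coordinates zero. Choose $q=1$, which excludes observations $2$ and $3$ from the left leaf. Over these two observations, the largest left-leaf values are $\frac12$ for class $A$ and $0$ for class $B$. In the tight row $b_0+z_{1A2}+z_{1B2}\le1$, only the class-$B$ variable exceeds the corresponding maximum, so we mark $Z_2=\{z_{1B2}\}$. The same rule at the right leaf marks $Z_3=\{z_{2A3},z_{3A3}\}$. The marked variables describe the tree that splits at $r_1$ with classes $B$ and $A$.

The comparison with the maxima is needed. Although $z_{1A2}$ is positive, a tree that splits at $r_1$ with left class $A$ would leave slack in the tight row $b_0+z_{2A2}+z_{1B2}\le1$.

\section{Conclusions}
\label{sec:conclusions}

The convex-hull theorem for the depth-one MSSF follows from a single property: the tight rows of a leaf can each be met exactly once by a split variable together with variables of one class. This property replaces the structural lemmas and the convex decomposition of the original proof, and it holds without the assignment equations. The original proof retains the advantage of giving decomposition weights in closed form. Our argument uses the fact that the sets $S_h^L$, and likewise the sets $S_h^R$, are nested. With several features this nesting is lost, and we make no claim about that case or about deeper trees.

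\appendix

\section{Proofs of Section~\ref{sec:hull} Results}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
Replacing each index $p$ by $R-p$ and each rank $\rho_i$ by $R+1-\rho_i$ turns the rows of leaf $3$ into rows of the form~\eqref{eq:left}, with level $h$ becoming $R+1-h$. It therefore suffices to treat leaf $2$.

A row of leaf $2$ contains $b_q$ exactly when its level exceeds $q$. If all tight rows have level above $q$, take $Z_2=\varnothing$. Otherwise, choose a tight row whose level $h\le q$ is as large as possible, and let $(j_k)_{k\in K}$ be its tuple. Let $m_k=\max\{z_{ik2}:\rho_i>q\}$, with $m_k=0$ if $q=R$. Then
\[
\sum_{k\in K}m_k\;\le\;\sum_{p>q}b_p\;<\;\sum_{p\ge h}b_p\;=\;\sum_{k\in K}z_{j_kk2}.
\]
The first inequality is the row of level $q+1$ whose tuple attains the maxima, combined with~\eqref{eq:branch}; it is trivial if $q=R$. The second holds because $b_q>0$, and the equality holds because the chosen row is tight. Hence $z_{j_cc2}>m_c$ for some class $c$. Let $Z_2$ consist of the variables $z_{ic2}$, $i\in I$, whose values exceed $m_c$. They are positive because $m_c\ge0$.

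Now take any tight row, with level $g$ and tuple $(i_k)_{k\in K}$. Its only variable of class $c$ is $z_{i_cc2}$.
\begin{itemize}
\item If $g>q$, the row contains $b_q$. Also $\rho_{i_c}>q$, so $z_{i_cc2}\le m_c$, and this variable is not in $Z_2$.
\item If $g\le q$, the row does not contain $b_q$. Since $g\le h$, we have $j_c\in S_g^L$, so replacing $i_c$ by $j_c$ gives another row. That row is satisfied and the original one is tight, so $z_{i_cc2}\ge z_{j_cc2}>m_c$, and this variable is in $Z_2$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Let $w=(b,z)$ be an extreme point of $P$. Choose $q$ with $b_q>0$, take $Z_2$ and $Z_3$ from Lemma~\ref{lem:mark}, and let $\hat w$ be the zero--one indicator vector of $\{b_q\}\cup Z_2\cup Z_3$. Then $\hat w$ satisfies~\eqref{eq:branch} and vanishes wherever $w$ does, and every row tight at $w$ is tight at $\hat w$. For each $i$, the sum~\eqref{eq:diagonal} equals $2$ at $w$, so both diagonal rows of $i$ are tight at $w$, and hence at $\hat w$. The sum therefore equals $2$ at $\hat w$ as well, which gives~\eqref{eq:assign} for $\hat w$.

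Thus every constraint that holds with equality at $w$ does so at $\hat w$. It follows that $w\pm\varepsilon(\hat w-w)\in P$ for small $\varepsilon>0$. Since $w$ is extreme, $w=\hat w$, so $w\in\mathcal F$. Finally, $P$ lies in the unit cube, so it is the convex hull of its extreme points. Hence $P\subseteq\operatorname{conv}(\mathcal F)\subseteq P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
The polyhedron is still bounded, because every $z_{ikt}$ occurs in a diagonal row. The proof of Theorem~\ref{thm:hull} then applies, with~\eqref{eq:diagonal} used only for those $i$ whose equation~\eqref{eq:assign} is retained.
\end{proof}

\end{document}
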